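# Convergence of Distributed Feedback Optimization for Linear Multi-agent Systems: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mehrnoosh and Bianchin proposed a distributed feedback controller for stable linear plants and stated that it converges for smooth convex costs under an explicit stepsize bound. We show that this statement is false as printed: the closed loop may have no equilibrium, and it may be unstable within the stated stepsize range. We then give a short proof of a corrected theorem. For smooth, convex, lower bounded costs and a corrected explicit stepsize bound, every trajectory converges provided that an equilibrium exists. Under the same bound, an equilibrium exists if the set of optimizers is nonempty and bounded, or if the costs are quadratic. The original stepsize formulas remain usable once their Lipschitz constant is enlarged.

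**Keywords:** feedback optimization, distributed gradient descent, cocoercivity, absolute stability

## 1 Introduction

Feedback optimization steers a plant toward an optimal steady state by feeding measurements into an optimization algorithm, so that disturbances need not be known [3]. Mehrnoosh and Bianchin [1] distributed this scheme by combining it with distributed gradient descent [4], [5]. Their main result, Theorem 1 of [1], asserts that the plant and controller states converge for smooth convex costs.

The only proof we know of is that of Theorem 4.1 in the full version [2]. It uses a weighted sum of two Lyapunov functions, a matrix definiteness test, and LaSalle's principle. A recent operator-theoretic analysis [6] covers centralized feedback optimization, but it requires strong convexity or quadratic growth. Our approach comes instead from absolute stability theory for an integrator in series with a stable system and a sector-bounded nonlinearity [7]. Gradient methods are treated as feedback systems of this kind in [8], and distributed ones in [9]. We take the plant coordinate $\tilde x$ from [2], and our last step is Opial's classical argument [10].

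This note contributes three things. First, it shows that Theorem 1 of [1] **cannot be proved as printed, because it is false**. It fails for some costs at every stepsize, and its stepsize bound is too large even for some quadratic problems with a unique optimizer. Second, it proves a corrected theorem with the same controller, the same class of plants and costs, and the same conclusion. The two changes are the stepsize bound and the hypothesis that an equilibrium exists, which the conclusion itself implies. The proof sums one inequality for the squared distance to an equilibrium. It needs no composite Lyapunov function, tuning parameters, or invariance principle. Third, it gives a condition on the optimizers that guarantees an equilibrium, and recovers the stepsize formulas of [1] with a larger Lipschitz constant.

Section 2 sets up the problem, Section 3 proves the positive results, Section 4 presents the counterexamples, and Section 5 concludes.

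## 2 Preliminaries

**Notation.** Norms are Euclidean or spectral. Eigenvalues of symmetric matrices are listed in nonincreasing order, and $\mathrm{col}$ stacks vectors. For a sequence $a$, we write $\|a\|_K:=(\sum_{k=0}^K\|a^k\|^2)^{1/2}$.

**Problem Setting.** There are $N\ge2$ agents, and agent $i$ actuates the $i$th block of the input $u\in\mathbb R^m$ of the plant

$$x^{k+1}=Ax^k+Bu^k+Ew,\qquad y^k=Cx^k+Du^k,$$

where $x^k\in\mathbb R^n$ and $w$ is an unknown constant.

**Assumption 1.** *The matrix $A$ is Schur stable.* □

Define

$$G:=C(I-A)^{-1}B+D,\qquad H:=C(I-A)^{-1}E,\qquad \Pi^T:=[\,I_m\ \ G^T\,],$$

$$\kappa:=\max_{|\zeta|=1}\|C(\zeta I-A)^{-1}(I-A)^{-1}B\|.$$

The agents seek to solve

$$\min_{u\in\mathbb R^m}\ F(u):=\sum_{i=1}^N f_i(u),\qquad f_i(u):=\Phi_i(u,Gu+Hw).\tag{1}$$

**Assumption 2.** *Each $\Phi_i$ is convex and lower bounded, and has an $L_i$-Lipschitz gradient, with $L_i>0$. We set $L:=\sum_iL_i$.* □

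**Assumption 3.** *The mixing matrix $W=[w_{ij}]\in\mathbb R^{N\times N}$ is symmetric and doubly stochastic. Its eigenvalues $\lambda_1,\dots,\lambda_N$ satisfy $\beta:=\max\{|\lambda_2|,|\lambda_N|\}<1$.* □

In [1] it is also assumed that the plant is controllable and observable, and that the set of optimizers is nonempty and closed. Our counterexamples satisfy these conditions too.

**Standard facts.** The convergence proof uses two textbook results.

**(F1)** [11, Thm. 2.1.5] If $f$ is convex with an $\ell$-Lipschitz gradient, then for all $p,p'$,

$$\|\nabla f(p)-\nabla f(p')\|^2\le\ell\,\langle\nabla f(p)-\nabla f(p'),p-p'\rangle,$$

$$0\le f(p')-f(p)-\langle\nabla f(p),p'-p\rangle\le\tfrac\ell2\|p'-p\|^2 .$$

The first inequality is called cocoercivity.

**(F2)** Consider a Schur stable linear system with input $a$, output $b$, and transfer function $T$. Its *gain* is $\max_{|\zeta|=1}\|T(\zeta)\|$. By Parseval's identity and causality, $\|b\|_K\le c+\text{gain}\cdot\|a\|_K$ for all $K$, where $c$ is the $\ell^2$ norm of the free response. In particular, a square-summable input yields a square-summable state and output.

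## 3 Methodology and Analysis

In the controller of [1], agent $i$ stores a copy $u_{(i)}\in\mathbb R^m$ of the whole input and applies its own block of that copy. Let $\mathbf u:=\mathrm{col}(u_{(1)},\dots,u_{(N)})$, and let $S$ select the $i$th block of $u_{(i)}$ for every $i$. Then $SS^T=I$ and $S\,\mathrm{col}(v,\dots,v)=v$. The closed loop is

$$\begin{aligned}x^{k+1}&=Ax^k+BS\mathbf u^k+Ew,\qquad y^k=Cx^k+DS\mathbf u^k,\\ u_{(i)}^{k+1}&=\sum_{j=1}^Nw_{ij}u_{(j)}^k-\eta\,\Pi^T\nabla\Phi_i(u_{(i)}^k,y^k).\end{aligned}\tag{2}$$

On stacked vectors, $W$ stands for $W\otimes I_m$, and $J$ replaces every copy by the average of the copies. The steady state of the plant for a constant $\mathbf u$ is $h(\mathbf u):=(I-A)^{-1}(BS\mathbf u+Ew)$.

**Theorem 1 (Convergence of the states).** *Let Assumptions 1–3 hold, and let $\eta>0$ satisfy*

$$\theta:=\eta L\|\Pi\|\left(\frac{\|\Pi\|+2\kappa}{1+\lambda_N}+\frac{2\|G\|}{1-\beta}\right)<1.\tag{3}$$

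*If (2) has an equilibrium, then every trajectory $(x^k,\mathbf u^k)$ converges to an equilibrium. If it has none, no trajectory converges.* □

*Proof.* The last claim holds because the update (2) is continuous. For the first, fix a trajectory and an equilibrium $(x^\circ,\mathbf u^\circ)$ with output $y^\circ$. Put

$$z^k:=\mathbf u^k-\mathbf u^\circ,\qquad g_i^k:=\nabla\Phi_i(u_{(i)}^k,y^k)-\nabla\Phi_i(u_{(i)}^\circ,y^\circ),\qquad\sigma_k:=\sum_i\|g_i^k\|.$$

With $\gamma^k:=\mathrm{col}(\Pi^Tg_1^k,\dots,\Pi^Tg_N^k)$, we have

$$z^{k+1}=Wz^k-\eta\gamma^k,\qquad\|\gamma^k\|\le\|\Pi\|\sigma_k .$$

We also use the disagreement $d^k:=(I-J)z^k$ and the plant transient $\tilde x^k:=x^k-h(\mathbf u^k)$. The $i$th copies in $z^k$ and $d^k$ are written $z_i^k$ and $d_i^k$.

*1) One step.* Since $Sz^k-z_i^k=Sd^k-d_i^k$, we have

$$y^k-y^\circ=C\tilde x^k+GSz^k=Gz_i^k+e_i^k,\qquad\|e_i^k\|\le r_k:=\|C\tilde x^k\|+2\|G\|\|d^k\|.$$

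Cocoercivity gives $\|g_i^k\|^2/L_i\le\langle g_i^k,\Pi z_i^k\rangle+\|g_i^k\|r_k$. Summing over $i$ and using Cauchy–Schwarz on the left,

$$\sigma_k^2/L\le\langle\gamma^k,z^k\rangle+\sigma_kr_k.\tag{4}$$

For $\lambda\in(-1,1]$ and real $s,t$,

$$(\lambda s-t)^2=s^2-2st+\tfrac{2}{1+\lambda}t^2-\tfrac{1-\lambda}{1+\lambda}\big((1+\lambda)s-t\big)^2 .$$

Drop the last term and apply this to the coordinates of $z^k$ and $\eta\gamma^k$ in an orthonormal eigenbasis of $W$. This gives $\|z^{k+1}\|^2\le\|z^k\|^2-2\eta\langle\gamma^k,z^k\rangle+2\eta^2\|\gamma^k\|^2/(1+\lambda_N)$. By (4),

$$\|z^{k+1}\|^2-\|z^k\|^2\le2\eta\left[\sigma_kr_k-\Big(\frac1L-\frac{\eta\|\Pi\|^2}{1+\lambda_N}\Big)\sigma_k^2\right].\tag{5}$$

*2) The size of $r$.* With $\delta^k:=\mathbf u^{k+1}-\mathbf u^k$, the signals in $r_k$ come from a Schur stable linear system driven by $-\eta\gamma$:

$$\begin{aligned}d^{k+1}&=(W-J)d^k-\eta(I-J)\gamma^k,\\ \delta^k&=(W-I)d^k-\eta\gamma^k,\\ \tilde x^{k+1}&=A\tilde x^k-(I-A)^{-1}BS\delta^k.\end{aligned}$$

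On an eigenvector of $W$ with eigenvalue $\lambda\ne1$, the transfer functions to $d$ and $\delta$ are $1/(\zeta-\lambda)$ and $(\zeta-1)/(\zeta-\lambda)$. For $\lambda=1$ they are $0$ and $1$. On the unit circle,

$$|\zeta-\lambda|^2=\big(\tfrac{1+\lambda}2\big)^2|\zeta-1|^2+\big(\tfrac{1-\lambda}2\big)^2|\zeta+1|^2,\qquad |\zeta-\lambda|\ge1-|\lambda|.$$

So the gain to $d$ is at most $1/(1-\beta)$, and the gain to $\delta$ is at most $2/(1+\lambda_N)$. The gain from $\delta$ to $C\tilde x$ is at most $\kappa$. By (F2), there is a constant $c$ independent of $K$ such that

$$\|r\|_K\le c+\eta\|\Pi\|\Big(\frac{2\kappa}{1+\lambda_N}+\frac{2\|G\|}{1-\beta}\Big)\|\sigma\|_K.\tag{6}$$

*3) Summation.* Sum (5) over $k\le K$, and use Cauchy–Schwarz and (6):

$$0\le\|z^{K+1}\|^2\le\|z^0\|^2+2\eta\Big[c\|\sigma\|_K-\frac{1-\theta}{L}\|\sigma\|_K^2\Big].$$

Since $\theta<1$, the sequence $\sigma$ is square-summable. By (F2), so are $r$, $\delta$ and $\tilde x$. Hence the right side of (5) is summable, and $\|\mathbf u^k-\mathbf u^\circ\|$ has a finite limit. This holds for every equilibrium.

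In particular, $\mathbf u^k$ has a cluster point $\mathbf u^\infty$. Because $\delta^k\to0$ and $\tilde x^k\to0$, both $(x^k,\mathbf u^k)$ and $(x^{k+1},\mathbf u^{k+1})$ tend to $(h(\mathbf u^\infty),\mathbf u^\infty)$ along a subsequence. By continuity, this point is an equilibrium. Thus $\|\mathbf u^k-\mathbf u^\infty\|$ has a limit, which must be $0$. Finally, $x^k=h(\mathbf u^k)+\tilde x^k\to h(\mathbf u^\infty)$. ∎

This completes the convergence proof. The next result replaces the equilibrium hypothesis with a condition on problem (1).

**Proposition 2 (Existence of an equilibrium).** *Let Assumptions 1–3 and (3) hold. Suppose that the set of minimizers of (1) is $\mathcal K+\mathcal V$, with $\mathcal K$ nonempty and compact and $\mathcal V$ a linear subspace. Then (2) has an equilibrium, so all its trajectories converge. This applies if the set of minimizers is nonempty and bounded, or if all $\Phi_i$ are quadratic.* □

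*Proof.* Equilibria correspond to zeros of

$$R(\mathbf u):=(I-W)\mathbf u+\eta\,\mathrm{col}\big(\Pi^T\nabla\Phi_i(p_i)\big)_{i},\qquad p_i:=(u_{(i)},GS\mathbf u+Hw).$$

Let $t\in\mathcal V$. Then $F$ is constant on a line with direction $t$. All $f_j$ are lower bounded, so each $f_i$ is bounded above on that line. The gradient inequality in (F1) then forces $\langle\nabla\Phi_i(p),\Pi t\rangle=0$ for every $p$. Hence $R$ maps the subspace $\mathcal X$ of vectors whose average copy lies in $\mathcal V^\perp$ into itself.

Take $\mathbf u\in\mathcal X$ with average copy $v$, and let $d:=(I-J)\mathbf u$. The point $(u_{(i)},Gu_{(i)}+Hw)$ is within $2\|G\|\|d\|$ of $p_i$. Expand $\Phi_i$ around $p_i$, using the upper bound in (F1) at this point and the lower bound at $(0,Hw)$. Subtracting gives

$$f_i(u_{(i)})-f_i(0)\le\langle\nabla\Phi_i(p_i),\Pi u_{(i)}\rangle+2L_i\|G\|^2\|d\|^2 .$$

Therefore

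$$\langle R(\mathbf u),\mathbf u\rangle\ge\big(1-\beta-2\eta L\|G\|^2\big)\|d\|^2+\eta\sum_if_i(u_{(i)})-\eta F(0).$$

The coefficient of $\|d\|^2$ is positive, by (3) and $\|G\|\le\|\Pi\|$.

On the subset of $\mathcal X$ where $\langle R(\mathbf u),\mathbf u\rangle\le0$, it follows that $d$ is bounded and $\sum_if_i(u_{(i)})\le F(0)$. Since $v=u_{(i)}-d_i$, convexity gives $2F(v/2)\le F(0)+\sum_if_i(-d_i)$, which is bounded above. The restriction of $F$ to $\mathcal V^\perp$ is convex with a nonempty bounded set of minimizers, so its sublevel sets are bounded. Thus $v$ is bounded on that subset too.

Consequently, $\langle R(\mathbf u),\mathbf u\rangle>0$ on a large sphere of $\mathcal X$ centered at the origin. A continuous vector field with this property has a zero, by Brouwer's theorem [12, §9.1].

For the last claim, take $\mathcal V=\{0\}$ in the bounded case. In the quadratic case, the minimizers form a nonempty affine subspace. ∎

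We now compare with the stepsizes of [1]. Choose $Q\succ0$, let $A^TPA-P=-Q$, and write

$$q:=\lambda_n(Q),\qquad\nu:=\|A^TP\|,\qquad\rho:=\nu^2+q\lambda_1(P),\qquad L_h:=\|(I-A)^{-1}BS\|.$$

The hypothesis in [1] is that, for some $\mu>0$,

$$\eta\le\min\{\eta_1,\eta_2,\eta_3\},\quad\eta_1=\frac{1-2\mu+\lambda_N}{L_\Phi},\quad\eta_2=\frac{\mu}{\lambda_1(P)L_h^2},\quad\eta_3=\frac{\mu q}{\frac{L_\Phi^2}4+L_h^2\rho+L_hL_\Phi\nu}.\tag{7}$$

The upper bound on $\mu$ stated there is equivalent to $\eta\le\eta_1$. In [1], $L_\Phi$ is a Lipschitz constant of $\Pi^T\nabla\sum_i\Phi_i$, and [2] takes $L_\Phi=L\|\Pi\|$. Any larger number is also such a constant.

**Corollary 3 (The original formulas).** *Let Assumptions 1–3 hold, and let $\eta>0$ satisfy (7) with*

$$L_\Phi>L\|\Pi\|\max\Big\{\|C\|,\ \|\Pi\|+\frac{2\|G\|(1+\lambda_N)}{1-\beta}\Big\}.\tag{8}$$

*Then (3) holds. Hence every trajectory of (2) converges, provided that an equilibrium exists.* □

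*Proof.* Let $\zeta\xi=A\xi+a$ with $|\zeta|=1$. Taking squared $P$-norms of both sides gives $q\|\xi\|^2\le2\nu\|\xi\|\|a\|+\lambda_1(P)\|a\|^2$, so $\|\xi\|\le(\nu+\sqrt\rho)\|a\|/q$. Since $SS^T=I$, this yields $\kappa\le\|C\|L_h(\nu+\sqrt\rho)/q$.

By the AM–GM inequality, the denominator of $\eta_3$ is at least $L_\Phi L_h(\nu+\sqrt\rho)$. Thus $\eta\le\eta_3$ and (8) imply $\eta L\|\Pi\|\kappa\le\mu$. Using (8) again and then $\eta\le\eta_1$,

$$(1+\lambda_N)\theta<\eta L_\Phi+2\mu\le1+\lambda_N.\qquad∎$$

## 4 Counterexamples

All three examples have two agents with scalar states and inputs, and

$$A=0,\quad B=I_2,\quad C=\alpha I_2,\quad D=0,\quad w=0,\quad W=\begin{bmatrix}1-\varepsilon&\varepsilon\\\varepsilon&1-\varepsilon\end{bmatrix},$$

where $\alpha>0$ and $0<\varepsilon\le\frac12$. The plant is stable, controllable and observable. We have $G=\alpha I_2$, $L_h=1$, $P=Q$, $\nu=0$, and $\beta=\lambda_N=1-2\varepsilon$. We evaluate (7) with $L_\Phi=L\|\Pi\|$; a smaller constant would only enlarge the stepsize range.

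**Example 1 (No stepsize works).** Let $\Omega\subset\mathbb R^2$ be the closed unit disc centered at $(0,-1)$, and let

$$\varphi(u):=\max_{v\in\Omega}\big(\langle v,u\rangle-\tfrac12\|v\|^2\big).$$

This function is convex and nonnegative. Its gradient is the projection onto $\Omega$, which is 1-Lipschitz. Both $\varphi$ and $\nabla\varphi$ vanish exactly on the ray $\{0\}\times[0,\infty)$. Take

$$\Phi_1=\varphi(u)+\tfrac12(u_1-1)^2,\qquad\Phi_2=\tfrac12(u_1+1)^2.$$

Then $F=\varphi+u_1^2+1$ is minimized exactly on that ray, and all standing assumptions of [1] hold.

At an equilibrium, the copies $a=u_{(1)}$ and $b=u_{(2)}$ would satisfy

$$\varepsilon(a-b)+\eta\nabla\varphi(a)+\eta(a_1-1,0)=0,\qquad\varepsilon(b-a)+\eta(b_1+1,0)=0.$$

Adding these gives $\nabla\varphi(a)=-(a_1+b_1,0)$. The origin is the only point of $\Omega$ on the horizontal axis, so $\nabla\varphi(a)=0$. Hence $a_1=0$ and then $b_1=0$. The second equation now gives $\eta=0$. So for every $\eta>0$ there is no equilibrium, and no trajectory converges. This refutes Theorem 1 of [1] for every choice of $L_\Phi$.

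**Example 2 (The spectral gap matters).** Take $\alpha=1$, $\Phi_1=\frac12(u_2-2y_2)^2$ and $\Phi_2=\frac12u_1^2$, so that $F(u)=\frac12\|u\|^2$. The second coordinates $a,b$ of the two copies obey

$$a^{k+1}=(1-\varepsilon+\eta)a^k+\varepsilon b^k-2\eta x_2^k,\qquad b^{k+1}=\varepsilon a^k+(1-\varepsilon)b^k,\qquad x_2^{k+1}=b^k.$$

With $t:=\zeta-1+\varepsilon$, the characteristic polynomial is

$$\chi(\zeta)=\zeta\big(t(t-\eta)-\varepsilon^2\big)+2\eta\varepsilon .$$

Suppose that $\eta\ge8\varepsilon$. At $t=\eta/2$ we have $\zeta>1$ and $\chi(\zeta)<-\eta^2/4+2\eta\varepsilon\le0$. Hence $\chi$ has a real root above $1$, and some trajectories diverge exponentially.

Here $L=6$ and $L_\Phi=6\sqrt2$. With $Q=I$ and $\mu=\frac12$, the bounds (7) are $\eta_1=(1-2\varepsilon)/(6\sqrt2)$, $\eta_2=\frac12$ and $\eta_3=\frac1{38}$. They admit $\eta=\frac1{40}$ with $\varepsilon=\frac1{320}$, which is unstable.

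On the other hand, $\kappa=1$, and (3) holds whenever $\eta\le\varepsilon/24$. So the order $1-\beta$ of our stepsize bound cannot be improved in general.

**Example 3 (The output gain matters).** Take $\alpha=10$, $\varepsilon=\frac12$, $\Phi_1=\Phi_2=\frac12\|y\|^2$, $Q=10I$ and $\mu=\frac14$. Then $\beta=0$ and $L_\Phi=2\sqrt{101}$. The smallest bound in (7) is $\eta_3=5/402$, so $\eta=0.012$ is admitted. Copies that start equal stay equal, and they obey $u^{k+1}=u^k-1.2\,u^{k-1}$ for $k\ge1$. The characteristic roots have modulus $\sqrt{1.2}>1$. Thus $L_\Phi$ must be enlarged even under perfect mixing.

These examples point to the gaps in the proof in [2]. It applies the invariance principle without showing that trajectories are bounded (Example 1). It treats the controller at $\tilde x=0$ as a gradient method built from $\Phi_i(u_{(i)},Gu_{(i)}+Hw)$, although the measured output is $GS\mathbf u+Hw$ (Example 2). Its Lipschitz estimates also omit factors of $\|\Pi\|$ and $\|C\|$ (Example 3).

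## 5 Conclusions

The convergence theorem of [1] needs an equilibrium and a different stepsize bound. For stable linear plants, smooth convex lower bounded costs, and $\beta<1$, condition (3) makes the existence of an equilibrium necessary and sufficient for convergence. The proof needs only cocoercivity, the gain of a stable linear system, and one summation. We have not optimized the constants in (3), and we have not addressed the error bounds that [1] and [2] state under restricted strong convexity.
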